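# Hard Spheres Realize Every Positive Conservative Tensor: Completing the Constraints of Riemann Tensor Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemann Tensor Neural Networks (RTNNs) conserve mass and momentum by producing a divergence-free symmetric tensor (DFST). We ask which further constraints follow from mechanics alone, and could therefore be built into a surrogate without assuming a constitutive law. We prove that there are none beyond positivity and a constant total energy. In every dimension $n\ge2$ and on every time interval, each smooth positive definite DFST of unit mass and constant energy is the limit of exact, unforced hard-sphere motions at a fixed positive volume fraction. In every dilute scaling, we characterize all limits with vanishing collisional stress. We then give an RTNN whose range has exactly this closure, and show that no pointwise formula in free potentials can do the same.

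## 1 Introduction

**Conservation Laws as Architecture.** The balance laws for mass and momentum state that one symmetric space-time tensor $S$ has zero divergence. Jnini, Breschi and Vella (2025) turned this into an architecture. Their RTNN outputs $S_{ab}=\partial_c\partial_dK_{acbd}$, where the network $K$ has the pair symmetries of a curvature tensor. The same construction serves the Euler, Navier–Stokes and magnetohydrodynamic equations, because everything specific to the material is left to the loss.

**How Much Physics Remains to Be Imposed?** A hard constraint is safe only if it excludes no possible motion, so one would like to know the strongest safe constraint. For a gas of colliding particles, $S$ is positive semidefinite as well as divergence-free (Serre, 2021). Newton's laws might impose more, such as an entropy inequality or a relation between stress and deformation. To decide this, one must find out which tensors particles can produce.

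**The Role of Finite Size.** Consider $N$ spheres of diameter $\varepsilon$. In the scaling of fluid mechanics $N\varepsilon^n$ is fixed, and a typical sphere meets about $1/\varepsilon$ others per unit time. Only the initial state can be chosen. It must cause every collision that is needed and prevent all the others. The available space does not grow as the required accuracy improves.

**Our Contributions.**

1. **Realization at fixed density.** Every smooth positive definite DFST of unit mass and constant energy is a hard-sphere limit at all sufficiently small fixed volume fractions (Theorem 2.2).
2. **A complete list of constraints.** In any dilute scaling, conservation, positivity and constant energy characterize the limits with vanishing collisional stress (Theorem 2.3).
3. **A matching architecture.** Two global operations turn an RTNN into a universal approximator of exactly this class (Theorem 2.6). Some global operation is unavoidable (Proposition 2.5).

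Section 2 states the results and Section 3 applies them. The proofs are in Appendix A.

### 1.1 Related works

**Divergence-Free Tensors and Particle Systems.** The passage from particles to balance laws goes back to Irving and Kirkwood (1950). Serre (2018, 2021) developed the theory of positive DFSTs and constructed the tensor of a hard-sphere motion. We prove a converse to that construction.

Derivations of specific equations concern random initial states. The Boltzmann equation was derived for short times by Lanford (1975) and for the lifespan of a regular solution by Deng, Hani and Ma (2024), who went on to obtain smooth fluid flows in a dilute limit (2025). At fixed density, Olla, Varadhan and Yau (1993) obtained smooth Euler flows from a Hamiltonian system with added noise. Atypical hard-sphere evolutions arise from time reversal and from short-time large deviations in the Boltzmann–Grad scaling (Bodineau et al., 2018, 2023). We know of no earlier result that prescribes the macroscopic evolution at fixed density. Ours is a particle analogue of the flexibility of weak Euler solutions (De Lellis and Székelyhidi, 2010).

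The proof borrows four ideas. These are precisely timed collisions (Fredkin and Toffoli, 1982, whose model also uses fixed mirrors), discrete velocity models without spurious invariants (Bobylev and Cercignani, 1999), independence in lattice gases with rare collisions (De Masi, Esposito and Presutti, 1992), and Følner sets.

**Hard Constraints in Scientific Machine Learning.** Potentials enforce linear balance laws in Richter-Powell et al. (2022), Jnini et al. (2025) and Khorrami et al. (2026). He, Liu and Tian (2026) prove approximation rates for divergence-free networks. These works take the constraint as given. Our rescaling step is the radial device for convex constraints used by Tordesillas, How and Hutter (2023).

## 2 Background and Theory

**Notation (Preliminaries).** Let $n\ge2$, $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and $\Omega_T=[0,T]\times\mathbb T^n$. Index $0$ denotes time, and superscripts denote coordinates of vectors. We write $\hat v=(1,v)$ and $I_x=\operatorname{diag}(0,I_n)$. The trace of the spatial block is $\operatorname{tr}_x$, and the row-wise space-time divergence is $\operatorname{Div}$. For a measure $\mu$ on $\mathbb T^n$, $\|\mu\|_*$ is the supremum of $|\int\varphi\,d\mu|$ over $1$-Lipschitz functions with $|\varphi|\le1$.

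**The Tensor of a Hard-Sphere Gas.** A *motion* consists of $N$ non-overlapping spheres of diameter $\varepsilon$ and mass $1/N$ in $\mathbb T^n$. They move freely except at finitely many instants of contact, when each touches at most one other. At a contact $x_j=x_i+\varepsilon\omega$, the velocities become $v_i-J\omega$ and $v_j+J\omega$, where $J=(v_i-v_j)\cdot\omega\ge0$. The contact is *grazing* if $J=0$. The kinetic and collisional tensors are

$$S^N_t=\frac1N\sum_i\hat v_i\otimes\hat v_i\,\delta_{x_i(t)},\qquad C^N=\frac1N\sum_{\text{contacts}}J\,(0,\omega)\otimes(0,\omega)\,\mathcal H^1|_{\{t\}\times[x_i,x_j]}.$$

With $S^N=S^N_t\,dt$, one has $\operatorname{Div}(S^N+C^N)=0$ for $0<t<T$ (Serre, 2021). The total mass of $C^N$ is $|C^N|=\frac\varepsilon N\sum J$.

**Definition 2.1 (Admissible tensor).** A finite measure $S$ on $\Omega_T$ with values in the symmetric $(1+n)\times(1+n)$ matrices is *admissible* if:

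1. $\operatorname{Div}S=0$ for $0<t<T$;
2. $S$ is positive semidefinite;
3. the time marginals of $S_{00}$ and $\operatorname{tr}_xS$ are $dt$ and $2E\,dt$, for some constant $E$.

### 2.1 Realizing DFSTs by Hard Spheres

**Theorem 2.2 (Realization at Fixed Density).** *Let $S$ be admissible, smooth and positive definite on $\Omega_T$. There is $\phi_S>0$ with the following property. Whenever $0<N\varepsilon_N^n\le\phi_S$, there are, for all large $N$, nonempty open sets of initial states whose motions satisfy*

$$\sup_{0\le t\le T}\|S^N_t-S(t,\cdot)\|_*+|C^N|\longrightarrow0\qquad(N\to\infty),$$

*uniformly over these sets.*

*Proof.* See Appendix A.1. ∎

The threshold must depend on $S$, because the local volume fraction cannot exceed one. For dilute gases this restriction disappears.

**Theorem 2.3 (Characterization of Dilute Limits).** *Let $N\varepsilon_N^n\to0$. A measure $S$ is admissible if and only if there are motions with $S^N\rightharpoonup S$ and $|C^N|\to0$. If $N\varepsilon_N\to0$, the condition on $C^N$ may be omitted.*

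*Proof.* See Appendix A.2. ∎

Consequently, a weakly closed constraint obeyed by all hard-sphere limits is obeyed by every admissible tensor. Any stronger constraint is an assumption about the material or about the statistics of its initial state.

### 2.2 Positive Riemann Tensor Neural Network

**Definition 2.4 (Positive RTNN).** Let $A$ be a trainable constant positive definite matrix with $A_{00}=1$. Let $K_{acbd}$ be antisymmetric in $(a,c)$ and in $(b,d)$, and symmetric under exchange of these pairs. Its components are the outputs of a tanh network with inputs $(t,\cos2\pi x^j,\sin2\pi x^j)$.

1. **Conservation:** $D_{ab}=\partial_c\partial_dK_{acbd}$.
2. **Energy:** $D^\circ=D-\frac1n\big(\int\operatorname{tr}_xD\,dx\big)I_x$.
3. **Positivity:** the output is $A+D^\circ/\max(1,\gamma)$, where $\gamma=\max_{\Omega_T}\lambda_{\max}(-A^{-1/2}D^\circ A^{-1/2})$.

The last two steps use the whole domain. This cannot be avoided with free potentials.

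**Proposition 2.5 (No Pointwise Formula).** *Let $F$ be smooth. Suppose that $F(y,c,\nabla c,\dots,\nabla^kc)$ is a positive semidefinite DFST for every smooth $\mathbb R^r$-valued function $c$ of $y=(t,x)$. Then $F$ depends only on $y$.*

### 2.3 Universal Approximation Theorem for Positive RTNNs

**Theorem 2.6.** *Every output of a positive RTNN is admissible. Every smooth positive definite admissible tensor is a uniform limit of outputs. The weak limits of outputs are exactly the hard-sphere limits of Theorem 2.3.*

*Proof.* Proposition 2.5 and Theorem 2.6 are proved in Appendix A.3. ∎

## 3 Methodology and Applications

### 3.1 The Construction

Almost all spheres travel in finitely many lattice beams, called *lanes*, which pass through one another without deflection. A vanishing fraction of the spheres act as *shuttles*. By a cycle of collisions, a shuttle removes spheres from some lanes and places spheres in others, and ends on its original line. It can therefore repeat the cycle many times.

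The geometry of the lanes depends only on $S$, and it fixes $\phi_S$. Better accuracy is obtained solely by changing where and when the shuttles work. This is why the density need not tend to zero.

### 3.2 Pedagogic Example: A Shear Flow That Starts by Itself

Take $n=2$, a constant $\Theta>0$ and a smooth function $a(t)$. Set

$$S=\begin{pmatrix}1&u&0\\u&\Theta&s\\0&s&\Theta\end{pmatrix},\qquad u=a(t)\sin(2\pi x^2),\quad s=\frac{a'(t)}{2\pi}\cos(2\pi x^2).$$

This is a DFST of constant energy. It is positive semidefinite exactly when $a^2\le\Theta$ and $|a'|\le2\pi\Theta$. With strict inequalities, Theorem 2.2 applies. A gas of fixed density can thus remain macroscopically at rest, develop a shear, and come to rest again at prescribed times. By Theorem 2.3, the two bounds are sharp for limits without collisional stress.

### 3.3 Compressible Euler Equations

For a monatomic gas,

$$S=\begin{pmatrix}\rho&\rho u^\top\\\rho u&\rho u\otimes u+pI\end{pmatrix},$$

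and $\frac12\operatorname{tr}_xS$ is the energy density. Every smooth solution of unit mass with $\rho,p>0$ is therefore realized at fixed density. Every weak solution of unit mass with $\rho,p\ge0$ and constant total energy is realized in each dilute scaling. This includes flows with shocks, and their time reversals.

### 3.4 Navier–Stokes and Magnetohydrodynamics

Let $S$ be any smooth DFST of unit mass with $S_{00}>0$, such as a periodic RTNN output with positive density. Put $\pi(t)=\frac1n\big(2E-\int\operatorname{tr}_xS\,dx\big)$. For large $E$, the tensor $S+\pi(t)I_x$ is admissible and positive definite. So $S$ is realized up to a spatially uniform pressure.

In the incompressible Navier–Stokes and magnetohydrodynamic equations, the pressure is defined only up to such a term. The mass–momentum tensors of their smooth solutions, including the viscous and Maxwell stresses, are therefore hard-sphere limits.

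## 4 Discussion and Conclusion

Hard-sphere mechanics forces no weakly closed constraint on the mass–momentum tensor beyond conservation, positivity and constant energy. All three can be built into an RTNN without losing universality. This supports the design of Jnini et al., in which constitutive laws are kept out of the architecture.

**Limitations and Future Work.** Our initial states are highly atypical, so the theorems do not address hydrodynamic limits from Gibbs measures. We give no useful lower bound on $\phi_S$, and we do not classify limits whose collisional stress survives. The positive RTNN requires a maximum over the domain and has not been tested numerically.

## Impact Statement

This work is theoretical, and we foresee no direct societal risk.

## A Proofs

### A.1 Proof of Theorem 2.2

**Proof Outline.** Lemmas A.1 and A.2 express $S$ through finitely many velocity populations that react by cycles of collisions. Lemmas A.3 and A.4 build a periodic system of lines on which these reactions can take place. Lemmas A.5 and A.6 decide where to run them. Only Lemma A.6 depends on the desired accuracy. Finally we place spheres on the lines.

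#### A.1.1 Finitely Many Velocities

Write $[v]$ for the indicator function of a velocity $v$. A *rectangle* is a set $\{v,v+a,v+b,v+a+b\}$ with $a,b$ nonzero and orthogonal. Its *vector*, defined up to sign, is $[v+a]+[v+b]-[v]-[v+a+b]$.

**Lemma A.1.** *There is a grid $\mathcal V_0=q^{-1}\mathbb Z^n\cap[-R,R]^n$ with the following property. For every finite $\mathcal V\supset\mathcal V_0$ there are smooth functions $f_v>0$, $v\in\mathcal V$, such that $\sum_vf_v\,\hat v\otimes\hat v=S$, and $\sum_v(\partial_t+v\cdot\nabla_x)f_v\,[v]$ lies everywhere in the span of the vectors of rectangles in $\mathcal V_0$.*

*Proof.* **Step 1: Matching $S$.** The matrices $\hat v\otimes\hat v$ with $v\in\mathbb Q^n$ generate a dense convex subcone of the positive semidefinite cone. By compactness, all values of $S$ are interior to the cone generated by one finite grid $\mathcal V_1$. Each value is then a strictly positive combination of the generators. A linear right inverse extends this representation smoothly to a neighborhood, and a partition of unity gives smooth $f_v>0$.

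We take at least four grid points per axis, so polynomials of degree at most three are independent on $\mathcal V_1$. Any uniformly small smooth change of the moments up to order three can therefore be made on $\mathcal V_1$ without losing positivity.

**Step 2: Local energy balance.** Since the total energy is constant, there is a smooth $Q$ with

$$\partial_t\sum|v|^2f_v+\operatorname{div}_x\Big(\sum v|v|^2f_v+Q\Big)=0.$$

For a large integer $R$, add the velocities $\pm R\mathbf e_j$ with densities $R^{-3}(c\pm Q^j/2)$, where $c>\max|Q|$. This adds $Q$ to $\sum v|v|^2f_v$. It changes the moments up to order two by $O(1/R)$. Undo that change on $\mathcal V_1$ without altering the third moments.

Now define $\mathcal V_0$ with this $R$. Give each remaining velocity of $\mathcal V$ a small constant density, and undo its moments by constants on $\mathcal V_1$. The vector $\sum_v(\partial_t+v\cdot\nabla_x)f_v\,[v]$ is supported in $\mathcal V_0$ and orthogonal to $1$, $v$ and $|v|^2$.

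**Step 3: No other invariants.** Let a function on $\mathcal V_0$ be orthogonal to all rectangle vectors. The coordinate squares show that it has the form $\sum_j\psi_j(v^j)$. The squares $\{v\pm\mathbf e_i/q,\ v\pm\mathbf e_j/q\}$ show that all second differences of all the $\psi_j$ are equal. So it is a combination of $1$, $v$ and $|v|^2$. Taking orthogonal complements finishes the proof. ∎

#### A.1.2 Switches and Rings

Through Section A.1.4, geometry is described in microscopic units, in which spheres have diameter $\kappa\ge0$. A line of *velocity* $v$ is a line in $\mathbb R^{1+n}$ parallel to $\hat v$.

A *switch* is a triple $(h,h',d)$ with $h\ne h'$ and $0\ne d\perp h-h'$. Put $\omega=d/|d|$. Placed at a space-time point $X$, the switch is the following elastic collision.

| Center of the sphere | Velocity before | Velocity after |
|---|---|---|
| $X$ | $h'+d$ (the *input*) | $h'$ |
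| $X+\kappa(0,\omega)$ | $h$ | $h+d$ (the *output*) |

We say that a *shuttle* arrives with velocity $h$ and leaves with velocity $h'$, although this role passes from one sphere to the other.

Two lines of velocities $v\ne v'$ form a *safe crossing* if they meet after one is translated by $j\kappa(0,\omega)$, where $j$ is a nonzero integer and $\omega\perp v-v'$ is a unit vector. Spheres on such lines never overlap, and they graze at most once. The full input and output lines of a switch form a safe crossing. Both may therefore be occupied when the shuttle is absent.

A *ring* is a sequence of $\ell=2n+2$ switches $(h_{i-1},h_i,d_i)$ with integer entries and $h_\ell=h_0$. Its vector is $\nu=\sum_i([h_{i-1}+d_i]-[h_i+d_i])$. Its *reversal* consists of the switches $(h_i,h_{i-1},d_i)$ in the opposite order, and has vector $-\nu$.

**Lemma A.2.** *After multiplying velocities by a positive integer and dividing time by it, the following holds. There are a finite $\mathcal V\subset\mathbb Z^n$, densities $f_v$ as in Lemma A.1, finitely many rings $\alpha$ with inputs and outputs in $\mathcal V$, and smooth rates $r_\alpha>0$, such that*

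$$(\partial_t+v\cdot\nabla_x)f_v=\sum_\alpha r_\alpha\nu_\alpha(v).\tag{1}$$

*The rings have these properties.*

- **(R1)** *The $3\ell$ velocities of a ring are distinct, and no three are collinear. Any $n+1$ of its shuttle velocities are affinely independent.*
- **(R2)** *In each ring, $h_0$ is interior to the convex hull of the other shuttle velocities, and $h_0^1\ne v^1$ for every input or output $v$.*
- **(R3)** *No shuttle velocity belongs to $\mathcal V$. The line through the input and output of a switch contains no shuttle velocity and no other element of $\mathcal V$. Switches with the same unordered input–output pair have parallel vectors $d$. The graph formed by these pairs has no triangle.*

*Proof.* **Step 1: Separating the sides.** Treat the rectangles of $\mathcal V_0$ in turn. Choose a rational diameter $\{w,w'\}$ of the circumscribed circle, with neither end on a line through two velocities already present. This excludes finitely many of infinitely many choices. Together with each diagonal of the original rectangle, $\{w,w'\}$ forms a new rectangle. The original vector is a difference of the two new vectors.

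Every side of a new rectangle joins a grid velocity to a new velocity. No side is shared, and the line of a side contains no third velocity. Rescale so that all these velocities are integers.

**Step 2: The second switch.** For each new rectangle $\{v,v+a,v+b,v+a+b\}$, put $h_1=v+a-yb$ and $h_2=v-yb$. Choose the positive integer $y$ so that these points are new and lie on the line of no side except the two $b$-sides of this rectangle.

The switch $(h_1,h_2,yb)$ has input $v$ and output $v+a$. The switch $(h_1,h_2,(y+1)b)$ has input $v+b$ and output $v+a+b$. We complete both to rings by the same remaining switches. The difference of the two ring vectors is then the rectangle vector.

**Step 3: The remaining switches.** Again treat the rectangles in turn. The variables are $h_3,\dots,h_\ell$. For $i\ne2$ put $d_i=(-u^2,u^1,0,\dots,0)$, where $u=h_i-h_{i-1}$. The variable velocities are $h_3,\dots,h_\ell$ and, for $i\ne2$,

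$$A_i=h_{i-1}+d_i,\qquad B_i=h_i+d_i.$$

We claim that no triple of velocities containing a variable one is collinear identically in the variables.

Project to the first two coordinates, identified with $\mathbb C$, and let $\zeta_i$ be the projection of $h_i$. Then $d_i$ projects to $\sqrt{-1}\,(\zeta_i-\zeta_{i-1})$. Each variable velocity becomes a nonconstant complex-affine function of $\zeta_3,\dots,\zeta_\ell$. It is therefore not confined to a line, which settles triples with two fixed points.

Suppose a triple with at most one fixed point is always collinear. A real-valued holomorphic ratio is constant, so the three projections satisfy a nontrivial real linear relation whose coefficients sum to zero. Let $c_i$ be the sum of the coefficients of $A_i$ and $B_i$. Taking imaginary parts of the coefficients of $\zeta_3,\dots,\zeta_\ell$ shows that the $\ell-1\ge5$ numbers $c_i$ are equal. At most three are nonzero, so all vanish.

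If some $A_i$ or $B_i$ occurs in the relation, both occur with opposite coefficients, and the third coefficient is zero. This says $\zeta_i=\zeta_{i-1}$ identically, which is false. Otherwise the relation involves only independent variables and at most one constant, which is also impossible. This proves the claim.

Thus these collinearities, the affine dependences in (R1) and the equalities in (R2) all lie in the zero set of a nonzero polynomial. The condition that $h_\ell$ be interior to the convex hull of $h_3,\dots,h_{\ell-1}$ defines a nonempty open cone, since $\ell-3\ge n+1$. Choose an integer point of this cone outside the zero set.

Include the reversals of all these rings, and let $\mathcal V$ consist of $\mathcal V_0$ and all inputs and outputs. Properties (R1)–(R3) follow from the choices made. In particular, the pairs from Step 2 form a bipartite graph and those from Step 3 are isolated edges. Lemma A.1 gives (1) with smooth real rates. Adding one large constant to every rate makes them positive and preserves (1), because reversals cancel. ∎

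#### A.1.3 Lanes and Machines

**Placing a ring.** By (R2), there are arbitrarily small $s_1,\dots,s_{\ell-1}>0$ with $\sum s_i(h_i-h_0)=0$. We require $(1+\mathsf d)\sum s_i<1/10$, where $\mathsf d$ is the diameter of the set of all velocities. Fix real numbers $s_i'$ with $\sum s_i'(h_i-h_0)=\sum_{i=1}^\ell\omega_i$. Given $X_1$, place the switches at

$$X_{i+1}=X_i+(s_i+\kappa s_i')\hat h_i-\kappa(0,\omega_{i+1}).$$

Then $X_\ell-X_1-\kappa(0,\omega_1)$ is parallel to $\hat h_0$. So the shuttle leaves on the line on which it arrived, its *cruise line*.

Its flights between switches are *legs*. The leg of velocity $h_0$ runs from switch $\ell$ to switch $1$ of the next cycle. With $s_0=1-\sum_{i\ge1}s_i$, the constraint on the durations reads

$$\sum_{i=0}^{\ell-1}s_i\hat h_i=\hat h_0.\tag{2}$$

**Copies of the rings.** Let $\mathcal E$ be the set of *ports*, one for each input and each output of each switch of each ring. Port $e$ has a velocity $v_e$ and a location $X_e$. The location is $X_i$ for an input and $X_i+\kappa(0,\omega_i)$ for an output. Choose $P_v\in\mathbb R^{1+n}$ for $v\in\mathcal V$, and $c_e\in\mathbb R$ for $e\in\mathcal E$. For $k\in\mathbb N^{\mathcal E}$ put

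$$\mu_e=X_e-P_{v_e}-c_e\hat v_e,\qquad k\cdot\mu=\sum_ek_e\mu_e,\qquad z_e=|h_0^1-v_e^1|,\qquad\sigma_k=\prod_ez_e^{k_e}.$$

Here $h_0$ is taken from the ring of $e$, so $z_e$ is a positive integer. Let $L$ be the large integer fixed in Lemma A.5, which depends only on (1).

- For $k\in\{1,\dots,L\}^{\mathcal E}$, the *machine* $(\alpha,k)$ is the ring $\alpha$ translated by $k\cdot\mu$ and repeated with period $\sigma_k\hat h_0$.
- For $k\in\{1,\dots,L+1\}^{\mathcal E}$, the *lane* $(v,k)$ is the family of lines
$$P_v+k\cdot\mu+\mathbb R\hat v+\big(\{0\}\times\sigma_k\mathbb Z\times\mathbb Z^{n-1}\big).$$

For every $\kappa$, port $e$ of machine $(\alpha,k)$ lies on lane $(v_e,k+1_e)$, where $1_e$ is the $e$-th unit vector. We say that this lane is *attached* there. Its spacing is $\sigma_kz_e$.

**Lemma A.3.** *For almost every choice of the parameters $P_v$, $c_e$, $X_1$ and $(s_i)$, the following hold at $\kappa=0$, modulo $\mathbb Z^{1+n}$.*

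*(a) If lines of two different lanes meet, they form a safe crossing for $\kappa>0$. No three lanes pass through one point.*

*(b) The line of a leg meets only lanes attached to its machine at the ends of that leg.*

*Proof.* Compare the lane $(v,k)$ with another lane or a leg, of velocity $v'$ and index $k'$. Let $P'$ be $P_{v'}$ in the first case and an endpoint of the untranslated leg in the second. Put

$$\gamma=k'-k,\qquad D=P'-P_v+\gamma\cdot\mu,\qquad W=\operatorname{span}(\hat v,\hat v').$$

A meeting requires $D\in W+\mathbb Z^{1+n}$. The vector $D$ is affine in the parameters. So meetings occur only for a null set of parameters, unless every variation of $D$ lies in $W$. Assume the latter. Note that $W\ne\mathbb R^{1+n}$, since $n\ge2$.

Varying $c_e$ shows that $\hat v_e\in W$ whenever $\gamma_e\ne0$. Varying $P_u$ gives

$$\sum_{e:\,v_e=u}\gamma_e=\mathbf 1_{u=v'}-\mathbf 1_{u=v}\qquad(u\in\mathcal V).\tag{3}$$

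Fix a ring. It contributes to $D$ the terms $\gamma_eX_e$, and also $P'$ if it contains the leg. Each nonzero term belongs to a different velocity $u$ of this ring with $\hat u\in W$. By (R1) there are at most two such terms. Translating the ring shows that their coefficients sum to zero. So either there are none, or there are two, with sum $c(X_i-X_j)$ and $c\ne0$.

These two terms must share a switch. Otherwise the shorter arc of the ring between $i$ and $j$ contains a leg with a third velocity $h$, and $\hat h\notin W$ by (R1). The other arc has at least $n+1$ legs. By (R1), we can vary the duration of that one leg and restore (2) using only the other arc. This varies $D$ by a nonzero multiple of $\hat h$, a contradiction.

*Two lanes.* If $v=v'$, no ring can contribute two terms. Then $\gamma=0$, and the lanes coincide.

If $v\ne v'$, then $\gamma\ne0$ by (3). It is supported on switches whose input and output have opposite coefficients. By (R3), each of these switches has the pair $\{v,v'\}$, and their normals are all $\pm\omega$. Hence, for $\kappa>0$, we have $D\in j\kappa(0,\omega)+W$, where $j$ is a signed sum of the coefficients $\gamma_e$ with $v_e=v$. By (3), $j$ is odd, so the crossing is safe. Three concurrent lanes would give a triangle in (R3).

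*A lane and a leg.* The line through $v$ and $v'$ contains a shuttle velocity. By (R3), no ring contributes two ports. So $\gamma=-1_e$ for a port $e$ at an end of the leg, and $v_e=v$ by (3). This is the attached lane. ∎

Fix such parameters. At $\kappa=0$, **a leg meets lines of lanes only at the switches at its ends.** For a short leg, a second meeting with an attached lane would take time at least $1/\mathsf d$. Along the cruise line, first coordinates show that meetings with the lane at port $e$ are separated by multiples of $\sigma_kz_e/z_e=\sigma_k$. The leg is shorter than this.

Let $M$ be a common multiple of all $\sigma_k$. A *sheet* of machine $(\alpha,k)$ is a set of translations

$$g_0+\mathbb Z\,\sigma_k\hat h_0+\big(\{(0,0)\}\times\mathbb Z^{n-1}\big),\qquad g_0\in M\mathbb Z^{1+n}.$$

Its elements are *sites*, and its cosets of $\mathbb Z\sigma_k\hat h_0$ are *rows*. It is parallel to the hyperplane $H=\{x^1=th_0^1\}$. By the choice of spacings, translating a port by the sites of a sheet gives a bijection between these sites and the lines of the attached lane.

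#### A.1.4 Starting and Stopping a Shuttle

An *entry ramp* consists of a switch $(h,h_0,d)$, its *root*, which puts a shuttle on the cruise line just before switch $1$, and of three further switches. The other three flights at the root are short segments called *stems*. Each stem is a shuttle flight of one further switch, its *leaf*. The other three flights at a leaf are half-lines called *rays*.

An *exit ramp* is defined likewise, with root $(h_0,h,d)$ just after switch $\ell$. A ramp is a tree, so it can be placed for every small $\kappa$, with positions affine in $\kappa$.

**Lemma A.4.** *Every machine has an entry and an exit ramp, with arbitrarily short stems and rational velocities within $1/(10T)$ of $h_0$, such that at $\kappa=0$:*

*(a) Modulo $\mathbb Z^{1+n}$, no stem meets a lane. The line of a ray meets no line of a lane, leg, stem or ray, except those of its own leaf.*

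*(b) No line through two velocities of a leaf contains $h_0$.*

*(c) Translate a leaf by distinct $g,g'\in\mathbb Z^{1+n}$ with $g-g'\in H$. If a ray of one copy meets a ray or the stem of the other, these are an input ray and an output ray, and their crossing is safe.*

*Proof.* Put the roots at points on no lane. Choose the stem velocities rational, very close to $h_0$, and distinct from each other and from all earlier velocities.

Treat the stems in turn. For a stem of velocity $w$, take a rational $u$ near $c(2,1,0,\dots,0)$, with $c=1/(100T)$, and put $d=(-u^2,u^1,0,\dots,0)$. Choose $u$ so that the lines through $w$ in the directions $u$, $d$ and $u+d$ contain no other velocity chosen so far. The leaf is $(w+u,w,d)$ if it precedes the root, and $(w,w+u,d)$ otherwise. Its rays have velocities $w+u$, $w+d$ and $w+u+d$. Property (b) follows from this choice and the closeness of $w$ to $h_0$.

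Changing the duration of the stem translates its rays along $\hat w$ and moves no other line. For a ray of velocity $w'$ and any other earlier line of velocity $w''$, we have $\hat w\notin\operatorname{span}(\hat w',\hat w'')$. So almost all small durations give (a).

The first coordinates of the ray velocities exceed $h_0^1$ by about $2c$, $-c$ and $c$. Hence, in both cases, the input and output rays leave the leaf on one side of $H$, and the third ray leaves on the other. Distinct copies of the same ray are disjoint, since they are parallel and transverse to $H$. By transversality, a ray also misses a sufficiently short stem of another copy. The only remaining pair is an input and an output. Their lines are offset by $\kappa(0,\omega)$, which proves (c). ∎

We choose the roots close to the ring and the stems short. The entry stems then end before switch $1$, and the exit stems begin after switch $\ell$. One cycle, together with both sets of stems, lasts less than $1/2$ and stays within $1/4$ of the cruise line.

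Finally add a *spare lane*, consisting of the $\mathbb Z^{1+n}$-translates of a line of velocity zero. For a generic position it meets none of the other lines.

#### A.1.5 Scheduling the Reactions

We return to macroscopic variables. Let $|\mathcal E|$ be the number of ports, and give machine $(\alpha,k)$ the rate $L^{-|\mathcal E|}r_\alpha$.

**Lemma A.5.** *For large $L$ there are smooth $g_\lambda>0$, indexed by the lanes $\lambda=(v,k)$, with $\sum_kg_{(v,k)}=f_v$. The derivative $(\partial_t+v\cdot\nabla_x)g_\lambda$ is the sum of the rates of the attached machines, with sign $+$ at outputs and $-$ at inputs.*

*Proof.* For a port $e$ of ring $\alpha$, put $F_e=\pm\int_0^tr_\alpha(t',x-(t-t')v_e)\,dt'$ with these signs. Define

$$g_\lambda=(L+1)^{-|\mathcal E|}f_v(0,x-tv)+L^{-|\mathcal E|}\Big(b_\lambda+\sum_{e\text{ attached to }\lambda}F_e\Big),$$

with constants $b_\lambda$ to be chosen.

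If $k\in\{2,\dots,L\}^{\mathcal E}$, every port of velocity $v$ is attached. Then (1) gives $L^{|\mathcal E|}g_\lambda=f_v+b_\lambda+O(1/L)$. The other indices form a fraction $O(1/L)$ of the total. For them, $L^{|\mathcal E|}g_\lambda\ge b_\lambda-C$ with $C$ independent of $L$, and we take $b_\lambda=C+1$.

On the first set of indices, take the common value that makes $\sum_kb_{(v,k)}=0$. It is $O(1/L)$, so all $g_\lambda$ are positive for large $L$. Each $F_e$ occurs $L^{|\mathcal E|}$ times, so the sum over $k$ is $f_v$. ∎

Fix $\theta>0$ so small that $p_\lambda=\theta\sigma_kg_\lambda\le1/2$ for every lane $\lambda=(v,k)$. This is the fraction of the lane that we want occupied.

A *patch* of a machine is a set

$$\big\{(t_0,y)+\Delta\big(\xi^1\hat h_0+(0,0,\xi^2,\dots,\xi^n)\big):\xi\in[0,1]^n\big\}.$$

A *schedule* consists of finite unions of polytopes $U_\lambda(0)\subset\mathbb T^n$ and finitely many disjoint patches. The patches are grouped in disjoint time windows $[t_j,t_j+\Delta]\subset(0,T)$. A line with velocity in $\mathcal V$ meets at most one patch in each window.

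For each lane $\lambda=(v,k)$, mark all lines of velocity $v$ that start in $U_\lambda(0)$. Through a point of a patch passes one line for each port of its machine. The point is *active* if, for the attached lanes, all these input lines are marked and all these output lines are unmarked. At an active point, all these marks are reversed. Let $U_\lambda(t)$ be the set of positions of the marked lines at time $t$. These sets and the active sets are finite unions of polytopes, up to boundaries.

**Lemma A.6.** *For every $\eta>0$ there is a schedule, with patches of diameter at most $\eta$, such that $\sup_t\|\mathbf 1_{U_\lambda(t)}-p_\lambda(t)\|_*\le\eta$ for all $\lambda$.*

*Proof.* **Step 1: A random schedule.** Divide $[0,T]$ into $m$ equal intervals. In each interval, assign one interior time to each machine. Choose these times $0=t_0<t_1<t_2<\cdots$ so that $1$ and the increments $t_j-t_{j-1}$ are rationally independent. We take $m$ large, and then $\Delta\le1/m$ small with $1/\Delta\in\mathbb N$.

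Form $U_\lambda(0)$ by keeping each grid cube of side $\Delta$ independently, with probability $p_\lambda(0,\cdot)$ at its center. At a time $t_j$ assigned to $(\alpha,k)$, take an independent Poisson process on $\mathbb T^n$ of intensity

$$\Delta^{-n}\,\frac Tm\,\frac{\theta\sigma_kL^{-|\mathcal E|}r_\alpha}{\Pi},\qquad\Pi=\prod_{\text{inputs}}p_\lambda\prod_{\text{outputs}}(1-p_\lambda),$$

evaluated at $t_j$. The function $\Pi$ is bounded below. Discard every point that has another within $C_0\Delta$, and start a patch at each remaining point. For a large constant $C_0$ and small $\Delta$, this is a schedule. A point is discarded with probability $O(1/m)$.

**Step 2: Independence.** Consider a line of velocity $v$ that passes within $O(\Delta)$ of $x$ at time $t_j$. Trace its mark backward through the earlier windows. It depends only on initial cubes and earlier Poisson points within $O_m(\Delta)$ of the finite set

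$$x-(t_j-t_{j-1})v-\Big\{\sum_{i<j}(t_i-t_{i-1})w_i:\ w_i\in\mathcal V\cup\{0\}\Big\}.$$

By rational independence, these subsets of $\mathbb T^n$ are disjoint for distinct $v$. The ports of a machine have distinct velocities. So for small $\Delta$, the marks that decide whether a given point is active are independent.

**Step 3: Expectations.** Let $\mathsf e_i$ be the supremum of $|\mathbb P(x\in U_\lambda(t))-p_\lambda(t,x)|$ over $x$ and $\lambda$ at $t=iT/m$. During the next interval this error is at most $\mathsf e_i+C/m$. By Step 2, a given point of a patch is active with probability $\Pi+O(\mathsf e_i+1/m)$.

The projection of a patch along $\hat v_e$ has volume $z_e\Delta^n$. Hence the window changes the probability that a line is marked for the lane at port $e$ by

$$\pm\frac Tm\,\theta\,\sigma_kz_e\,L^{-|\mathcal E|}r_\alpha+O\Big(\frac{\mathsf e_i}m+\frac1{m^2}\Big).$$

That lane has spacing $\sigma_kz_e$. By Lemma A.5, the main terms sum to the change of $p_\lambda$ along the line over the interval, up to $O(m^{-2})$. Thus $\mathsf e_{i+1}\le(1+C/m)\mathsf e_i+C/m^2$. Since $\mathsf e_0\le C\Delta$, we get $\mathsf e_i\le C/m$, with $C$ independent of $m$.

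**Step 4: One realization.** As in Step 2, marks at $x$ and $x'$ are independent unless $x-x'$ is within $O_m(\Delta)$ of a finite set. So the variance of $\int_{U_\lambda(iT/m)}\varphi$ tends to zero with $\Delta$, for each bounded $\varphi$. A finite net of test functions shows that, with probability tending to one, the error in $\|\cdot\|_*$ is at most $C/m$ at all times $iT/m$.

With probability tending to one, each window also has at most $C\Delta^{-n}/m$ patches. The bound $C/m$ then extends to all intermediate times. Take $m$ large. ∎

#### A.1.6 Combining the Lemmas to Prove Theorem 2.2

Fix a small $\eta>0$ and a schedule from Lemma A.6. Number its patches.

**Step 1: Separating the ramps of different patches.** For each leaf and each pair $w,w'$ of its velocities, choose an integer linear form $\chi$ that vanishes on $\hat w$ and $\hat w'$ but not on $\hat h_0$. This is possible by Lemma A.4(b). Assign distinct primes $q_\chi$ to these forms. Each prime is larger than the number of patches and does not divide $\chi(\sigma_k\hat h_0)$. Let $B$ be their product.

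A site $g$ is *allowed for patch $j$* if $\chi(g)\equiv j\pmod{q_\chi}$ for all forms belonging to its machine. By the Chinese remainder theorem, any $B$ consecutive sites of a row include an allowed one.

**Step 2: Occupying the lines.** Let $1/\delta$ be a large multiple of $MB$. Scale microscopic space-time by $\delta$, so that the lanes descend to $\mathbb R\times\mathbb T^n$. We first work at $\kappa=0$. Initially, occupy those lines of lane $\lambda$ that start in $U_\lambda(0)$.

Treat the windows in order. For each patch, choose a sheet within $O(\delta)$ of it and keep the sites that lie over the patch. A site is *ready* if its input lines are occupied and its output lines are vacant. Shorten each maximal block of consecutive ready sites in a row until both its ends are allowed, discarding it if this is impossible.

Each resulting block is a *run*. Put an entry ramp at its first site, one cycle of the ring at every site, and an exit ramp at its last site. Extend the rays to $t=0$ or $t=T$.

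We claim that there are $O_\eta(\delta^{1-n})$ runs, and that at any time the occupied lines differ from the marked ones in only $O_\eta(\delta^{1-n})$ lines of the lanes. This follows by induction on the windows. Sites correspond bijectively to lines of each attached lane. So the ready sites are those in the active polytopes, apart from earlier exceptions and sites within $O(\delta)$ of a face. Each row meets a bounded number of polytopes, and each exception adds at most one block. Shortening loses at most $2B$ sites per block.

In particular, only $O_\eta(\delta^{1-n})$ spheres are off the lanes at any time.

**Step 3: All meetings at $\kappa=0$.** We claim that wherever occupied flights meet, they are either the four flights of one intended switch, or exactly two lines with a safe crossing.

- Lanes meet one another as described in Lemma A.3(a).
- Legs meet lanes only at their own switches. There the input line becomes vacant, and the output line was vacant before. Stems and rays meet no lane.
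- Legs and stems of different patches are far apart. Those of different rows of one patch stay near different cruise lines. Those of different runs in one row occur at different times. Within a run, they meet only at the intended switches.
- By Lemma A.4(a), a ray can meet only flights of translates of its own leaf. Suppose it does, and let $g,g'$ be the two sites. Then $g-g'$ lies in the span of the two directions, modulo $\{0\}\times\delta^{-1}\mathbb Z^n$. So $\chi(g)\equiv\chi(g')\pmod{q_\chi}$ for one of the forms, and the two sites belong to the same patch. In the frame of velocity $h_0$, the ramps of that patch stay in a ball of radius $1/4$ throughout $[0,T]$. We may therefore lift them to $\mathbb R^{1+n}$ and apply Lemma A.4(c) if $g\ne g'$. If $g=g'$, the flights meet only at the leaf.

**Step 4: A positive diameter.** Consider all $\mathbb Z^{1+n}$-translates of the lines of the lanes, legs, stems and rays. There are finitely many modulo $\mathbb Z^{1+n}$, and their directions are rational. They form a periodic, locally finite arrangement. Its intersection points are uniformly separated, and so are its disjoint lines.

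Passing from $0$ to $\kappa$ moves each line and each switch by $O(\kappa)$. Hence there is $\kappa_0>0$ with the following property for $\kappa\le\kappa_0$. Two spheres within distance $2\kappa$ of each other are within $O(\kappa)$ of a point where their flights meet at $\kappa=0$. By Step 3, exactly two spheres are present there. They either perform the intended elastic collision or cross safely. So we have an exact motion of spheres of diameter $\kappa\delta$.

**The constants $\kappa_0$ and $\theta$ depend only on $S$.** They were fixed independently of $\eta$, the schedule, the primes and $\delta$. Put $\phi_S=\theta\kappa_0^n$.

**Step 5: Counting.** A lane of spacing $\sigma_k$ has $\delta^{-n}/\sigma_k$ lines. By Step 2 and Lemma A.6, for small $\delta$ the sum of the Dirac masses of its spheres, multiplied by $\delta^n$, is within $O(\eta)$ of $\theta g_\lambda(t)$ in $\|\cdot\|_*$. This holds uniformly in $t$. Since $\sum_\lambda\int g_\lambda=1$, the number $N'$ of spheres satisfies $|\delta^nN'-\theta|\le C\eta$.

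Given a large $N$, let $1/\delta$ be the largest multiple of $MB$ with $\delta^{-n}(\theta+C\eta)\le N$. Then $0\le N-N'=O(\eta N)$, and we put the missing spheres on the spare lane. Take $\kappa=\varepsilon_N/\delta$. Then

$$\kappa^n\le N\varepsilon_N^n/\theta\le\kappa_0^n.$$

All speeds are bounded in terms of $S$, and there are $O_\eta(N)$ non-grazing contacts. Therefore

$$\sup_t\|S^N_t-S(t,\cdot)\|_*\le C\eta,\qquad|C^N|\le C_\eta\varepsilon_N.\tag{4}$$

**Step 6: An open set of initial states.** Fix $N$. The motion extends slightly beyond $[0,T]$. After an arbitrarily small shift of time, it has no contact at $0$ or $T$. Near each contact time, the system splits into isolated spheres and isolated pairs.

A pair with relative position $r$ and relative velocity $w$, taken just before the contact, collides at most once there. Its impulse is

$$J=\varepsilon^{-1}\big((r\cdot w)^2-|w|^2(|r|^2-\varepsilon^2)\big)_+^{1/2}.$$

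This is continuous and vanishes at grazing. So the outgoing state depends continuously on the incoming one. By induction over the finitely many contact times, nearby initial states generate motions with nearby positions and nearly the same total impulse.

Their velocities are also close, except for spheres near a non-grazing collision. At one instant there are only $O_\eta(\delta^{1-n})$ of these, since each such collision involves a sphere off the lanes. Hence (4) holds, with larger constants, on an open set of initial states. Letting $\eta\to0$ sufficiently slowly as $N\to\infty$ proves Theorem 2.2. ∎

### A.2 Proof of Theorem 2.3

**Necessity.** Positivity and the time marginals pass to the limit, since each motion conserves energy. If $|C^N|\to0$, then $\operatorname{Div}(S^N+C^N)=0$ gives $\operatorname{Div}S=0$.

**Sufficiency.** Mollify $S$ in space and time at scale $\eta$, obtaining $S_\eta$ on $[\eta,T-\eta]\times\mathbb T^n$. Put $c=1-2\eta/T$ and $G=\operatorname{diag}(1,cI_n)$. The tensors

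$$(1-\eta)\,G\,S_\eta(\eta+ct,x)\,G+\eta I_{1+n}\tag{5}$$

are smooth, positive definite and admissible, and they converge weakly to $S$. Since $N\varepsilon_N^n\to0$, Theorem 2.2 applies to each of them for large $N$. Weak convergence is metrizable on bounded sets of measures, so a diagonal sequence converges to $S$.

**The case $N\varepsilon_N\to0$.** We prove a periodic version of the bound $\sum J\le CN^2$, due to Serre (2021) in the whole space. Convergence of $S^N$ bounds the energy. Let $\psi$ be an even function on $\mathbb T^n$, equal to $|x|$ near $0$ and smooth elsewhere. It is semiconvex. Put

$$V(t)=\sum_{i<j}(v_i-v_j)\cdot\nabla\psi(x_i-x_j).$$

Then $|V|\le CN^2$, and $V'\ge-CN^2$ between collisions. When $i$ and $j$ collide, their own term increases by $2J$. A third sphere $k$ contributes

$$J\,\omega\cdot\big(\nabla\psi(x_j-x_k)-\nabla\psi(x_i-x_k)\big)\ge-CJ\varepsilon.$$

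Hence $(2-CN\varepsilon)\sum J\le CN^2$, and $|C^N|\le CN\varepsilon\to0$. ∎

### A.3 Proofs of Proposition 2.5 and Theorem 2.6

**Proof of Proposition 2.5.** The first part is the classical argument for null divergences (see Olver, 1983). Fix $w\in\mathbb R^r$. For $\xi\in\mathbb R^{1+n}$, let $\partial_\xi$ differentiate $F$ in its last argument in the direction $w\otimes\xi^{\otimes k}$.

Adding a multiple of $w\,(\xi\cdot(y-y_0))^{k+1}$ to $c$ shows that $(\partial_\xi F)\xi=0$. So $G(\xi,\zeta)=\partial_\xi\partial_\zeta F$ satisfies $G\xi=G\zeta=0$. Differentiate both identities in $\xi$, set $\zeta=\xi$, and subtract. This gives $G(\xi,\xi)=0$.

Thus $F$ is affine along every line in the direction $w\otimes\xi^{\otimes k}$. Being positive semidefinite on the whole line, it is constant there. These directions span the derivatives of order $k$, so $F$ does not depend on them. Repeat the argument down to order zero. ∎

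**Proof of Theorem 2.6.** The symmetries of $K$ make $D$ a DFST. Each term of $D_{0b}$ contains a spatial derivative, so $D_{0b}$ has spatial mean zero. Subtracting a function of time multiplied by $I_x$ preserves both facts. Hence the output has unit mass and constant energy. It is positive semidefinite by the definition of $\gamma$.

Now let $S$ be smooth, positive definite and admissible. Let $A$ be its space-time mean, and put $D=S-A$. Then $D^\circ=D$ and $\gamma<1$. To find a potential, we adapt the formula of Jnini et al. (2025). If $G$ is a constant symmetric matrix and $Z$ is a DFST, then

$$K_{acbd}=G_{ab}Z_{cd}-G_{ad}Z_{cb}-G_{cb}Z_{ad}+G_{cd}Z_{ab}$$

has the required symmetries, and $\partial_c\partial_dK_{acbd}=G_{cd}\partial_c\partial_dZ_{ab}$.

The spatial mean $\bar D(t)$ has only a spatial block, because total mass and momentum are constant. Apply the formula once with $G=I_x$ and $Z=\Delta_x^{-1}(D-\bar D)$. Apply it again with $G=I_{1+n}-I_x$ and $Z=\int_0^t(t-s)\bar D(s)\,ds$. Both choices of $Z$ are DFSTs, and the sum of the two potentials produces $D$.

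Tanh networks approximate smooth functions, together with their first two derivatives, uniformly on compact sets (Hornik, 1991). The input features embed $\Omega_T$ smoothly, and the output depends continuously on $K\in C^2$. This proves uniform approximation. The last assertion follows from (5), the weak closedness of admissibility, and Theorem 2.3. ∎
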